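# Finite Termination of the Restarted Accelerated Halpern Algorithm for Strictly Feasible Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the conjugate gradient direction that Sakurai and Iiduka added to the Halpern algorithm produces an exact fixed point in finitely many steps. Consider the simultaneous projection mapping of finitely many closed convex sets in $\mathbb R^N$ whose intersection is bounded and has an interior point. Let the coefficient $\beta$ of the previous direction lie in the usual stability range. We define a constant $\sigma>0$ from the weighted normals of the sets. If $\sqrt\beta+\sqrt\sigma>1$, then the algorithm, restarted with a long enough period and small enough anchor weights, terminates from every initial point. This threshold is exact for half-spaces in general position. Without restarts and anchor, the same inequality makes all late iterates feasible for almost every initial state, and for every initial state if the sets are polyhedra. We also prove that restarted FISTA with long enough periods terminates in Hilbert space when the objective grows quadratically and its minimizers contain a ball. The bound on the number of restarts is explicit and independent of the dimension.

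**Keywords** conjugate gradient direction · convex feasibility · finite termination · Halpern algorithm · heavy-ball method · restart

**Mathematics Subject Classification** 47J25 · 65K05 · 90C25

## 1 Introduction

The Halpern algorithm [10] approximates a fixed point of a nonexpansive mapping by averaging the image of each iterate with a fixed anchor. Sakurai and Iiduka [16] modified it by adding a multiple $\beta_n$ of the previous search direction to the current one, and proved strong convergence for rapidly vanishing $\beta_n$. They tested it on an intersection of four balls with a very small anchor weight. It met their tolerance after six iterations, against 850 for the Halpern algorithm.

Such a short run suggests a question that convergence rates do not address. The previous direction can carry an iterate across the boundary of the fixed point set. *When does it make the algorithm reach an exact solution?*

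The guarantees that we know for momentum methods on such problems are asymptotic. Dong and Yuan [5] studied anchor-free variants of the algorithm in [16]. Linear rates have been proved for projection methods with heavy-ball momentum [13] and for restarted FISTA under quadratic growth [6].

Finite termination in the presence of an interior point has been obtained by other means. For linear inequalities, it holds for the reflection method [14] and for sufficiently overrelaxed sequential projections [8]. It holds for the Douglas–Rachford method on certain pairs of sets [1]. For general convex sets, one can lengthen every nonzero step by a slowly vanishing amount [2, 11]. The algorithms studied here contain no such correction.

We answer the question for the simultaneous projection mapping of convex sets whose intersection is bounded and has an interior point. The answer is the inequality $\sqrt\beta+\sqrt\sigma>1$, where $\sigma$ is determined by the weights and the normals of the sets.

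- Under this inequality and a standard stability condition, the algorithm of [16] terminates from every initial point if it is restarted with a long enough period and small enough anchor weights (Theorem 3.1).
- If the inequality fails for half-spaces in general position, then some initial points never lead to a feasible iterate, whatever the anchor weights and restart times are (Theorem 3.2).
- Without restarts and anchor, the same two conditions give eventual feasibility for almost every initial state, and for every initial state in the polyhedral case (Theorem 3.3). Exceptional states exist already for a disc.

The proof of Theorem 3.1 also applies to restarted FISTA. When the objective grows quadratically and its minimizers contain a ball, and the periods are long enough, it strengthens linear convergence to exact termination (Theorem 3.4). This covers the composite mapping used in the experiment of [16].

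Section 2 fixes the notation and collects three elementary propositions. The theorems are stated and proved in Section 3. Section 4 contains examples and concluding remarks.

## 2 Mathematical Preliminaries

Throughout, $H$ is a real Hilbert space, $B(z,r)$ is a closed ball, and $t_+:=\max\{t,0\}$. For a mapping $T$ we write $G:=I-T$.

### 2.1 Convex feasibility problem

**Problem 2.1** *Let $C_1,\dots,C_m\subset\mathbb R^N$ be closed convex sets such that $C:=\bigcap_iC_i$ is bounded and has nonempty interior. Find a point of $C$.*

Let $P_i$ be the projection onto $C_i$. Fix weights $w_i>0$ with $W:=\sum_iw_i<2$, and put
$$f(x):=\frac12\sum_{i=1}^m w_i\operatorname{dist}(x,C_i)^2,\qquad T:=I-\sum_{i=1}^m w_i(I-P_i).\tag{1}$$
Then $G=\nabla f$ is $W$-Lipschitz, $T$ is nonexpansive, and $\operatorname{Fix}(T)=C$.

Let $\mathbf 1_i$ be the $i$th coordinate vector of $\mathbb R^m$. For $x\in\partial C$, consider the nonempty compact set
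$$\mathcal A(x):=\{(\sqrt{w_i}\,\nu,\mathbf 1_i):\ 1\le i\le m,\ \|\nu\|=1,\ \langle\nu,y-x\rangle\le0\ \ (y\in C_i)\}.$$
Define
$$\sigma:=\inf_{x\in\partial C}\ \min\left\{\frac{\|e\|^2}{\|\lambda\|^2}:(e,\lambda)\in\operatorname{conv}\mathcal A(x)\right\}.$$

If each set active at $x$ has a unique unit normal $\nu_i$, the inner minimum is the least value of $\|\sum_i\lambda_i\sqrt{w_i}\nu_i\|^2$ over nonnegative unit vectors $\lambda$ supported on the active indices. For equal weights, this is a rescaled inverse square of the condition modulus of Lewis, Luke, and Malick [12]. If $B(z,r)\subset C\subset B(z,R)$, then every normal above satisfies $\langle\nu,x-z\rangle\ge r$. Hence $\sigma\ge(r/R)^2\min_iw_i>0$.

The next estimate goes back to [9].

**Proposition 2.1** *Let $C_i\subset H$ be finitely many closed convex sets whose intersection $C$ contains $B(z,r)$. If $x\in B(z,R)$, or if $C\subset B(z,R)$, then*
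$$\operatorname{dist}(x,C)\le\frac Rr\max_i\operatorname{dist}(x,C_i).$$

*Proof* Let $D>0$ be the maximum. The point $x':=(rx+Dz)/(r+D)$ is a convex combination of $P_ix$ and $z+(r/D)(x-P_ix)$ for each $i$, so $x'\in C$. Moreover, $\|x-x'\|=(D/r)\|x'-z\|$, and $\|x'-z\|\le R$ in both cases. □

For Problem 2.1, it follows that there is $\kappa>0$ such that, for all $x$,
$$\operatorname{dist}(x,C)^2\le\kappa f(x),\qquad f(x)\le\kappa\|G(x)\|^2,\qquad\|G(x)\|\le2\sqrt{f(x)}.\tag{2}$$
The second inequality uses $f(x)\le\|G(x)\|\operatorname{dist}(x,C)$, and the third uses the Cauchy–Schwarz inequality. Note also that $\sqrt f$ is $1$-Lipschitz.

### 2.2 The accelerated Halpern algorithm

With $v_n$ denoting the scaled direction $\alpha d_n$ of [16, Algorithm 3.1], that algorithm starts from $v_0:=-G(x_0)$ and computes
$$v_{n+1}:=\beta_nv_n-G(x_n),\qquad x_{n+1}:=\mu\alpha_nx_0+(1-\mu\alpha_n)(x_n+v_{n+1}).\tag{3}$$
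Here $\alpha_n\in(0,1)$, $\beta_n\ge0$, and $\mu\in(0,1]$. We also allow $\mu=0$, which gives the heavy-ball method [15].

A permanent anchor prevents the iterates from staying in $C$. Suppose that $\mu>0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$, and $x_n\in C$ for all large $n$. Then $\sum\|v_n\|<\infty$ and
$$\|x_{n+1}-x_0\|\le(1-\mu\alpha_n)\|x_n-x_0\|+\|v_{n+1}\|.$$
Thus $x_n\to x_0$, and $x_0$ was already feasible. We therefore either restart (3) or take $\mu=0$.

The following energy inequality is standard; see [17].

**Proposition 2.2** *Let $\varphi$ have a $W$-Lipschitz gradient, let $\beta\ge0$, and put $E(x,v):=\varphi(x)+\frac\beta2\|v\|^2$. If $v'=\beta v-\nabla\varphi(x)$, then*
$$E(x+v',v')\le E(x,v)-\eta\|v'\|^2,\qquad\eta:=1-\beta-W/2.$$

*Proof* Combine $\varphi(x+v')\le\varphi(x)+\langle\beta v-v',v'\rangle+\frac W2\|v'\|^2$ with $2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2$. □

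We also need a discrete form of Sturm's comparison theorem.

**Proposition 2.3** *Let $b\in(0,1]$, let $\ell\ge2$ be an integer, and suppose that*
$$s\ge(1-\sqrt b)^2+\pi^2/\ell^2.\tag{4}$$
*Then no positive numbers $h_0,\dots,h_\ell$ satisfy $h_{n+1}\le(1+b-s)h_n-bh_{n-1}$ for all $0<n<\ell$.*

*Proof* By (4), $1+b-s\le2\sqrt b-\pi^2/\ell^2\le2\sqrt b\cos(\pi/\ell)$. Hence $k_n:=b^{-n/2}h_n$ would satisfy $k_{n+1}+k_{n-1}\le2\cos(\pi/\ell)k_n$. Multiplying by $\sin(\pi n/\ell)$ and summing gives $(k_0+k_\ell)\sin(\pi/\ell)\le0$, which is impossible. □

## 3 Finite Termination

The restarted form of (3) is as follows.

**Algorithm 3.1**

*Step 0. Fix $u_0\in\mathbb R^N$, an integer $K\ge3$, $\beta\in(0,1)$, $\mu\in[0,1]$, and $\alpha_0,\dots,\alpha_{K-1}\in(0,1)$. Let $j:=0$.*

*Step 1. Perform $K$ steps of (3) from $x_0:=u_j$, with $\beta_0:=0$ and $\beta_n:=\beta$ for $n\ge1$.*

*Step 2. Let $u_{j+1}:=x_K$, increase $j$ by one, and repeat Step 1.*

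If $u_j\in C$, all later iterates equal $u_j$.

**Assumption 3.1** *The mapping $T$ is given by (1) for Problem 2.1, and $\beta\in(0,1)$ satisfies*
$$\text{(A1) }\ W<2(1-\beta),\qquad\qquad\text{(A2) }\ \sqrt\beta+\sqrt\sigma>1.$$

These conditions can be met for every instance. Let $\sigma_1$ be the value of $\sigma$ for the weights $1/m$, and take $w_i:=(1-\beta)/m$. Then (A1) holds. Condition (A2) becomes $\sigma_1>(1-\sqrt\beta)/(1+\sqrt\beta)$, which is true for $\beta$ near $1$.

**Theorem 3.1** *Let Assumption 3.1 hold, and let $K\ge3$ satisfy*
$$(1-\sqrt\beta)^2+\frac{\pi^2}{(K-1)^2}<\sigma.$$
*There are $\mu_0>0$ and $M>0$ such that, for all $\mu\in[0,\mu_0]$, all $(\alpha_n)$, and all $u_0$, Algorithm 3.1 satisfies*
$$u_j\in C\qquad\text{whenever }\ j\ge M\log\bigl(2+\operatorname{dist}(u_0,C)\bigr).$$

The next theorem shows that (A2) is the exact threshold for two classes of instances.

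**Theorem 3.2** *Let $T$ be given by (1) for Problem 2.1, and let $\beta>0$ satisfy $\sqrt\beta+\sqrt\sigma\le1$. Assume one of the following.*

(a) *The $C_i$ are half-spaces, and the active normals at each point of $\partial C$ are linearly independent.*

(b) *For some $i$ with $w_i=\sigma$, a point of $\partial C_i$ is interior to all the other sets.*

*Then there are initial points, arbitrarily close to $C$, from which no iterate of (3) belongs to $C$. This holds for all $\mu\in[0,1]$, $\alpha_n\in(0,1)$, and $\beta_n\in[0,\beta]$, with or without restarts.*

Without restarts, the conclusion depends on the shape of the sets.

**Theorem 3.3** *Let Assumption 3.1 hold. Run (3) with $\mu=0$ and $\beta_n=\beta$ from an arbitrary state $(x_0,v_0)\in\mathbb R^{2N}$. Then $(x_n)$ converges to a point $x^\star\in C$, and the following hold.*

(i) $\sum_n\beta^{-n}\|x_n-T(x_n)\|<\infty$.

(ii) *If every $C_i$ is a polyhedron, then $x_n\in C$ for all large $n$.*

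(iii) *For Lebesgue almost every $(x_0,v_0)$, the point $x^\star$ and all but finitely many $x_n$ lie in the interior of $C$.*

On a quadratic function, the heavy-ball iteration matrix has spectral radius at least $\sqrt\beta$. The rate in (i) is the square of this bound. By continuity, (iii) also gives, for almost every state, an index $n$ such that the anchored iterate $x_n$ of (3) is feasible for all sufficiently small $\mu$.

Our last theorem concerns the variant in which $G$ is evaluated at the extrapolated point. A *sweep* of length $K$ from $u$, with parameter $\theta\in\{0,1\}$, is given by $x_0:=u$, $v_0:=0$, and
$$y_n:=x_n+\theta\beta_nv_n,\qquad v_{n+1}:=\beta_nv_n-G(y_n),\qquad x_{n+1}:=x_n+v_{n+1}\qquad(0\le n<K).\tag{5}$$
The choice $\theta=1$, $\beta_n=(n-1)_+/(n+2)$ is a standard form of FISTA [3].

**Theorem 3.4** *Let $F=\varphi+\psi$ on $H$, where $\varphi$ is convex with a $1$-Lipschitz gradient and $\psi$ is proper, convex, and lower semicontinuous. Put $T:=\operatorname{prox}_\psi\circ(I-\nabla\varphi)$. Suppose that $C:=\operatorname{argmin}F$ contains $B(z,r)$ and that, for some $R\ge r>0$ and $\kappa\ge1$,*
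$$\operatorname{dist}(x,C)^2\le\kappa\,(F(x)-\min F)\qquad(x\in B(z,R)).$$
*Let $u_0\in B(z,R)$, and let $u_{j+1}$ be the end point of a FISTA sweep from $u_j$ of length $K_j\ge100\sqrt\kappa\,R/r$. Then*
$$u_j\in C\qquad\text{whenever }\ j\ge1+\bigl(3+\lceil\log_{70}\kappa\rceil\bigr)\left\lceil32R^2/r^2\right\rceil.$$
*If one assumes only that $K_j\to\infty$, then $u_j\in C$ for all large $j$.*

The mapping $T=P_0\circ(\frac1m\sum_{i=1}^mP_i)$ of [16, Section 4] is of this form, with $\psi$ the indicator function of $C_0$. If $\bigcap_{i=0}^mC_i$ contains $B(z,r)$, Proposition 2.1 gives the growth condition with $\kappa=2mR^2/r^2$.

### 3.1 A bound on the number of restarts

The idea is to follow the iterates through an affine function $h$. Suppose that its gradient $e$ satisfies, for some $s,\varepsilon>0$,
$$\langle e,G(y)\rangle\ge s\,h(y)_++\varepsilon\|G(y)\|\tag{6}$$
at all points visited. Then momentum drives $h$ to a nonpositive value.

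**Lemma 3.1** *Consider a sweep (5) with $\beta_n\ge0$, and let $\theta s<1$. Suppose that $b$ and $\ell$ are as in Proposition 2.3 and that, for some $k\ge0$ with $k+\ell\le K$,*
$$(1-\theta s)\beta_n\ge b\qquad(k<n<k+\ell).$$
*If (6) holds at $y_0,\dots,y_{K-1}$, then $h(x_K)\le\min\{0,\ h(u)-\varepsilon\|G(u)\|\}$.*

*Proof* Put $h_n:=h(x_n)$. By (6),
$$\langle e,v_{n+1}\rangle\le\beta_n\langle e,v_n\rangle-\varepsilon\|G(y_n)\|.\tag{7}$$
Hence $(h_n)$ is nonincreasing and $h_1\le h_0-\varepsilon\|G(u)\|$. For $k<n<k+\ell$, (6) also gives
$$h_{n+1}\le(1-s)h_n+(1-\theta s)\beta_n(h_n-h_{n-1})\le(1+b-s)h_n-bh_{n-1}.$$
If $h_K>0$, then all the $h_n$ are positive, contrary to Proposition 2.3. □

We shall build $h$ from the points that the algorithm visits later. A *splitting* of $G$ on $X\subset H$ is a representation $G(y)=\sum_{i=1}^mt_i(y)a_i(y)$ with $t_i(y)\ge0$ and $\|a_i(y)\|^2\le A$ for a constant $A>0$, such that
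$$\langle a_i(y),x-y\rangle\le t_i(x)\qquad(x,y\in X,\ t_i(y)>0).\tag{8}$$
A *mixture* on $Y\subset X$ is a finitely supported probability distribution $\omega$ on the pairs $(y,i)$ with $y\in Y$ and $t_i(y)>0$. For fixed $s>0$, it determines
$$e:=\sum_{y,i}\omega(y,i)a_i(y),\qquad\lambda_i:=\sum_y\omega(y,i),\qquad Q:=\|e\|^2-s\|\lambda\|^2,$$
and the affine function
$$h(x):=\sum_{y,i}\omega(y,i)\langle a_i(y),x-y\rangle.$$
By (8), we have $h_+\le\sum_i\lambda_it_i$ on $X$. Also, $\|G\|\le\sqrt A\sum_it_i$. Consequently, if $\delta>0$ and a point $y\in X$ satisfies
$$\langle e,a_i(y)\rangle-s\lambda_i\ge\delta/2\qquad\text{for all $i$ with }t_i(y)>0,\tag{9}$$
then (6) holds at $y$ with
$$\varepsilon:=\frac{\delta}{2\sqrt A}.$$

**Lemma 3.2** *Fix a splitting on $X$, numbers $s,\delta,c>0$, and an integer $p\ge1$. Let $u_j\in Y_j\subset X$ for $j\ge0$, and write $Y_{\ge j}:=\bigcup_{l\ge j}Y_l$. Assume the following for all $j$.*

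(H1) *Every mixture on $Y_{\ge0}$ has $Q\ge\delta$.*

(H2) *If an affine function $h$ with $\|e\|^2\le A$ satisfies (6) on $Y_j$, then $h(u_{j+1})\le\min\{0,\ h(u_j)-c\|G(u_j)\|\}$.*

(H3) *$\|y-u_{j+p}\|\le\frac{c}{2\sqrt A}\|G(u_j)\|$ for all $y\in Y_{\ge j+p}$.*

*Then $G(u_j)=0$ for some $j\le(p+1)\lceil4A/\delta\rceil$.*

*Proof* Put $L:=\lceil4A/\delta\rceil$ and $J:=(p+1)L$, and suppose that $G(u_j)\ne0$ for all $j\le J$. We construct mixtures $\omega_k$ on $Y_{\ge J-k(p+1)}$, for $k=0,\dots,L$, whose values $Q_k$ satisfy $1/Q_k>k/(4A)$. For $k=L$, this contradicts (H1). The update is that of Gilbert's minimum-norm algorithm [7], applied to $Q$ while moving backward along the orbit.

Let $\omega_0$ be the point mass at a pair $(u_J,i)$ with $t_i(u_J)>0$. Suppose that $\omega_k$ has been constructed for some $k<L$, with data $e,\lambda,h,Q$. Put $j:=J-(k+1)(p+1)$, so that $\omega_k$ is a mixture on $Y_{\ge j+p+1}$.

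Assume that (9) holds on $Y_j\cup\dots\cup Y_{j+p}$. Then (H2) first gives $h(u_{j+1})\le0$ and then
$$h(u_{j+p+1})\le h(u_{j+2})\le-c\|G(u_{j+1})\|.$$
However, (H3) and the definition of $h$ give $h(u_{j+p+1})\ge-\frac c2\|G(u_{j+1})\|$. This is a contradiction.

Thus there is a pair $(y,i)$ with $y\in Y_{\ge j}$, $t_i(y)>0$, and
$$\langle e,a_i(y)\rangle-s\lambda_i<\delta/2\le Q/2.$$
Put $\tau:=Q/(2A)\in(0,1/2]$. Let $\omega_{k+1}$ be $(1-\tau)\omega_k$ plus mass $\tau$ at $(y,i)$. Then
$$\begin{aligned}Q_{k+1}&=(1-\tau)^2Q+2\tau(1-\tau)\bigl(\langle e,a_i(y)\rangle-s\lambda_i\bigr)+\tau^2\bigl(\|a_i(y)\|^2-s\bigr)\\&\le(1-\tau)Q+\tau^2A=Q-\frac{Q^2}{4A}.\end{aligned}$$
Since $Q_{k+1}>0$ by (H1), we obtain $1/Q_{k+1}\ge1/Q+1/(4A)$. □

### 3.2 Proof of Theorem 3.1

For the mapping (1), we use the splitting on $\mathbb R^N$ given by
$$t_i(y):=\sqrt{w_i}\operatorname{dist}(y,C_i),\qquad a_i(y):=\sqrt{w_i}\,\frac{y-P_iy}{\|y-P_iy\|},\qquad A:=\max_iw_i,$$
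with $a_i(y):=0$ on $C_i$. Condition (8) follows from $\langle a_i(y),P_ix-y\rangle\le0$.

Passing to the limit in the variational inequality for $P_i$ gives the following property.

(N) If $y_k\to x\in C$ and $t_i(y_k)>0$ for all $k$, then $x\in\partial C$, and every cluster point of $(a_i(y_k),\mathbf 1_i)$ belongs to $\mathcal A(x)$.

**Lemma 3.3** *Let $0<s<\sigma$ and $\delta:=(\sigma-s)/(2m)$. There is $\rho>0$ such that $Q\ge\delta$ for every mixture on a ball $B(x,\rho)$ with $x\in C$.*

*Proof* Otherwise, there are mixtures on balls $B(x_k,1/k)$, with $x_k\in C$, for which $Q<\delta$. By compactness, we may assume that $x_k\to x\in C$. By (N), the distance from the corresponding pairs $(e,\lambda)$ to $\operatorname{conv}\mathcal A(x)$ tends to zero. On this compact set,
$$\|e\|^2-s\|\lambda\|^2\ge(\sigma-s)\|\lambda\|^2\ge2\delta,$$
because $\lambda$ is a probability vector. This is a contradiction. □

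*Proof of Theorem 3.1* Put $s:=(1-\sqrt\beta)^2+\pi^2/(K-1)^2$, and take $\delta$ and $\rho$ from Lemma 3.3. For a given $j$, let $(x_n,v_n)$ be the sweep (5) from $u_j$ with $\theta=0$ and $\beta_n=\beta$. This is Step 1 with the anchor removed. Put $Y_j:=\{x_0,\dots,x_{K-1}\}$.

The mapping $G$ is $2$-Lipschitz, so $\|G(x)\|\le\|G(u_j)\|+2\|x-u_j\|$. By induction in (3), the displacements from $u_j$ and the directions, with or without the anchor, are at most a constant times $\|G(u_j)\|$. The anchor changes each step by at most $\mu$ times such a quantity. A second induction therefore gives a constant $M_1$, depending only on $K$, such that
$$\|y-u_j\|\le M_1\|G(u_j)\|\quad(y\in Y_j\cup\{u_{j+1}\}),\qquad\|u_{j+1}-x_K\|\le M_1\mu\|G(u_j)\|.\tag{10}$$

*Verification of (H2).* Let $h$ be as in (H2). Lemma 3.1, applied to the first $K-1$ steps, gives $h(x_{K-1})\le\min\{0,h(u_j)\}$. By (7),
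$$\langle e,v_K\rangle\le-\varepsilon\beta^{K-1}\|G(u_j)\|.$$
In view of (10), condition (H2) holds with $c:=\varepsilon\beta^{K-1}/2$, provided that $\sqrt AM_1\mu_0\le c$.

*Verification of (H3).* We have $\eta>0$ by (A1). Since $v_1=-G(u_j)$, Proposition 2.2 and (2) give
$$f(x_K)\le f(u_j)-\eta\|G(u_j)\|^2\le(1-\eta/\kappa)f(u_j).$$
It follows from (2) and (10) that
$$\sqrt{f(u_{j+1})}\le q\sqrt{f(u_j)},\qquad q:=\sqrt{1-\eta/\kappa}+2M_1\mu_0.$$
Decrease $\mu_0$ so that $q<1$, and put $M_2:=2M_1\sqrt\kappa/(1-q)$. For all $j,k\ge0$ and $y\in Y_{\ge j+k}$,
$$\|y-u_{j+k}\|\le M_1\sum_{l\ge j+k}\|G(u_l)\|\le M_2q^k\|G(u_j)\|.\tag{11}$$
Hence (H3) holds with an integer $p$ independent of $u_0$, $\mu$, and $(\alpha_n)$.

*Verification of (H1).* These estimates show that $u_j$ converges to some $u^\star\in C$. Since $\|G(u_0)\|\le2\operatorname{dist}(u_0,C)$, (11) gives
$$Y_{\ge k}\subset B\bigl(u^\star,\,4M_2q^k\operatorname{dist}(u_0,C)\bigr).$$
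This radius is at most $\rho$ for some $k=O(\log(2+\operatorname{dist}(u_0,C)))$. By Lemma 3.3, the sequence beginning at $u_k$ satisfies (H1).

Lemma 3.2 now gives a feasible $u_j$ with $j\le k+(p+1)\lceil4A/\delta\rceil$. □

### 3.3 Proof of Theorem 3.2

We first find $\bar x\in C$ and $\bar a\ne0$ such that
$$G(\bar x+\xi\bar a)=\sigma\xi\bar a\qquad(0\le\xi\le1).\tag{12}$$
In case (b), let $\bar x$ be the given point and $\bar a$ a short outer normal to $C_i$ at $\bar x$.

In case (a), there are only finitely many sets $\mathcal A(x)$, so $\sigma$ is attained at some $x$ and $\lambda$. Let $S$ be the support of $\lambda$, and let $\Gamma$ be the Gram matrix of $a_i:=\sqrt{w_i}\nu_i$ $(i\in S)$. The vector $\lambda$ minimizes the Rayleigh quotient of $\Gamma$ over the open positive orthant. Hence $\Gamma\lambda=\sigma\lambda$. By linear independence, there is $\bar x\in C$ near $x$ at which exactly the constraints in $S$ are active. Put $\bar a:=\tau\sum_{i\in S}\lambda_ia_i$ with $\tau>0$ small. Then $t_i(\bar x+\xi\bar a)=\xi\tau\sigma\lambda_i$ for $i\in S$, and the other constraints remain satisfied. This proves (12).

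Start (3) at $\bar x+\xi_0\bar a$ with $0<\xi_0\le1$. As long as the iterates stay on the segment in (12), we have $x_n=\bar x+\xi_n\bar a$ and $v_n=-\zeta_n\bar a$, where
$$\zeta_0=\sigma\xi_0,\qquad\zeta_{n+1}=\beta_n\zeta_n+\sigma\xi_n,\qquad\xi_{n+1}=\mu\alpha_n\xi_0+(1-\mu\alpha_n)(\xi_n-\zeta_{n+1}).$$
We claim that
$$0<\xi_n\le\xi_0,\qquad0\le(1-\sqrt\sigma)\zeta_n\le\sqrt\sigma\,\xi_n.$$
This is true for $n=0$, since $\sigma<1$. If it holds for $n$, then $\beta_n\le(1-\sqrt\sigma)^2$ gives $0\le\zeta_{n+1}\le\sqrt\sigma\,\xi_n$. Therefore
$$\xi_0\ge\xi_{n+1}\ge\xi_n-\zeta_{n+1}\ge(1-\sqrt\sigma)\xi_n>0,$$
which proves the claim for $n+1$.

Thus $G(x_n)\ne0$ for all $n$. A restart begins at another point of the same segment, so the argument applies again. □

### 3.4 Proof of Theorem 3.3

Put $E_n:=f(x_n)+\frac\beta2\|v_n\|^2$. Since $G(x_{n+1})=\beta v_{n+1}-v_{n+2}$, Proposition 2.2 and (2) yield
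$$E_{n+2}\le E_{n+1}\le(2\kappa+1)\bigl(\|v_{n+1}\|^2+\|v_{n+2}\|^2\bigr)\le\frac{2\kappa+1}{\eta}(E_n-E_{n+2}).$$
Hence $E_n$ tends to zero geometrically, and $x_n$ converges to some $x^\star\in C$.

(i) We may assume that $x^\star\in\partial C$. By (A2), we can choose $s$ with $(1-\sqrt\beta)^2<s<\sigma$. Let $(e,\lambda)$ minimize $\|e\|^2-s\|\lambda\|^2$ over $\operatorname{conv}\mathcal A(x^\star)$, and let $\delta>0$ be the minimum. The first-order optimality condition gives
$$\langle e,a\rangle-s\lambda_i\ge\delta\qquad((a,\mathbf 1_i)\in\mathcal A(x^\star)).$$
By (N), condition (9) holds near $x^\star$. The function $h(x):=\langle e,x-x^\star\rangle$ satisfies $h\le\sum_i\lambda_it_i$, because $\langle\nu,x-x^\star\rangle\le\operatorname{dist}(x,C_i)$ for each unit normal $\nu$ to $C_i$ at $x^\star$. Thus there is $n_0$ such that (6) holds at $x_n$ for all $n\ge n_0$.

Put $h_n:=h(x_n)$ and $p_n:=\beta^{-n}\langle e,v_n\rangle$. For $n>n_0$,
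$$p_{n+1}\le p_n-\varepsilon\beta^{-n-1}\|G(x_n)\|,\qquad h_{n+1}\le(1+\beta-s)h_n-\beta h_{n-1}.$$
Suppose that $p_n<0$ for some $n>n_0$. Then $(h_n)$ is eventually strictly decreasing. Its limit is zero, so it is eventually positive. This contradicts Proposition 2.3 for large $\ell$. Hence $p_n\ge0$ for all $n>n_0$, and summing the first inequality proves (i).

Since $\beta^{-n-1}v_{n+1}=\beta^{-n}v_n-\beta^{-n-1}G(x_n)$, it follows that $\beta^{-n}v_n$ converges. So does
$$\hat x_n:=\beta^{-n}(x_n-x^\star)=-\sum_{k\ge1}\beta^k\bigl(\beta^{-n-k}v_{n+k}\bigr).$$

(ii) Let $D_i$ be the tangent cone of $C_i$ at $x^\star$, and put $\varphi(y):=\frac12\sum_iw_i\operatorname{dist}(y,D_i)^2$. By polyhedrality, $f(x^\star+y)=\varphi(y)$ for small $y$. The gradient of $\varphi$ is positively homogeneous and $W$-Lipschitz. For large $n$, we write the recurrence for $x_n-x^\star$ and divide it by $\beta^n$. This gives
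$$\hat x_{n-1}-\hat x_n=\beta(\hat x_n-\hat x_{n+1})-\nabla\varphi(\hat x_n).$$
Thus the rescaled sequence, read backward in time, is itself a heavy-ball orbit. By Proposition 2.2 and (A1), the nonnegative numbers
$$\hat E_n:=\varphi(\hat x_n)+\frac\beta2\|\hat x_n-\hat x_{n+1}\|^2$$
are eventually nondecreasing.

On the other hand, $(\hat x_n)$ converges, and (i) gives
$$\varphi(\hat x_n)\le\langle\nabla\varphi(\hat x_n),\hat x_n\rangle=\langle\beta^{-n}G(x_n),\hat x_n\rangle\to0.$$
Hence $\hat E_n\to0$. It follows that $\hat E_n=0$, and therefore $f(x_n)=0$, for all large $n$.

(iii) One iteration is the map
$$\Phi(x,v):=\bigl(x+\beta v-G(x),\ \beta v-G(x)\bigr).$$
It is the homeomorphism $(x,v)\mapsto(x,\beta v-G(x))$ followed by $(x,v)\mapsto(x+v,v)$. By Fubini's theorem, it multiplies Lebesgue measure by $\beta^N$.

For an integer $k\ge1$, let $S_k$ be the set of initial states for which $x^\star\in\partial C$ and $\|v_n\|\le k\beta^n$ for all $n$. Since $\beta^{-n}v_n$ converges, every state with $x^\star\in\partial C$ belongs to some $S_k$. We have
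$$\Phi^n(S_k)\subset U_n\times B(0,k\beta^n),\qquad U_n:=\Bigl\{x:\operatorname{dist}(x,\partial C)\le\frac{k\beta^n}{1-\beta}\Bigr\}.$$
The outer measure of $S_k$ is therefore at most $\operatorname{vol}(U_n)\operatorname{vol}(B(0,k))$. This tends to zero, because $\partial C$ is a compact null set. □

### 3.5 Proof of Theorem 3.4

Assume that $\min F=0$, and put $\gamma:=r/R$. The mapping $T$ is nonexpansive with $\operatorname{Fix}(T)=C$. We use the proximal gradient inequality [3, Lemma 2.3], whose proof holds in any Hilbert space:
$$F(Ty)+\tfrac12\|Ty-x\|^2\le F(x)+\tfrac12\|y-x\|^2\qquad(x,y\in H).\tag{13}$$

*Standard estimates for one sweep.* Let $\tau_n:=(n+2)/2$, $\bar x_0:=u$, and $\bar x_{n+1}:=x_n+\tau_nv_{n+1}$. Then $y_n=(1-1/\tau_n)x_n+\bar x_n/\tau_n$. For $x^\star\in C$, apply (13) with $y=y_n$ and $x=(1-1/\tau_n)x_n+x^\star/\tau_n$. Since $\tau_0=1$ and $\tau_n(\tau_n-1)\le\tau_{n-1}^2$, induction gives
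$$\tau_n^2F(x_{n+1})+\tfrac12\|\bar x_{n+1}-x^\star\|^2\le\tfrac12\|u-x^\star\|^2.$$
The points $x_n$ and $y_n$ are convex combinations of the $\bar x_k$. Hence they lie in $B(x^\star,\|u-x^\star\|)$, and $F(x_K)\le2\operatorname{dist}(u,C)^2/K^2$.

Let $Y_j$ be the set of points $y_n$ of the sweep from $u_j$, and put $D_j:=\operatorname{dist}(u_j,C)$. All iterates stay in $X:=B(z,R)$. The growth condition and the bound on $K_j$ give
$$D_{j+1}\le\frac\gamma{70}D_j,\qquad\|y-u_j\|\le2D_j\quad(y\in Y_{\ge j}).\tag{14}$$

*The splitting.* Let $y\in X$, $g:=\|G(y)\|$, and $D:=\operatorname{dist}(Ty,C)$. Since $Ty\in X$, inequality (13) with $x=P_C(Ty)$ gives $D^2\le\kappa(gD+g^2/2)$. Hence $D\le3\kappa g/2$, and
$$\operatorname{dist}(y,C)\le4\kappa\|G(y)\|\qquad(y\in X).\tag{15}$$
Take a single index and put
$$t(y):=2\sqrt\kappa\,\|G(y)\|,\qquad a(y):=G(y)/t(y),\qquad A:=1/(4\kappa),$$
with $a(y):=0$ on $C$. Since $G$ is monotone,
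$$\langle a(y),x^\star-y\rangle\le0\qquad(x^\star\in C).\tag{16}$$
Together with (15), this gives $\langle a(y),x-y\rangle\le\sqrt A\operatorname{dist}(x,C)\le t(x)$ on $X$, which is (8). We apply Lemma 3.2 to the sequence beginning at $u_1$, with
$$s:=\delta:=\frac{A\gamma^2}{8}=\frac{\gamma^2}{32\kappa},\qquad c:=\varepsilon,\qquad p:=2+\lceil\log_{70}\kappa\rceil.$$

*Verification of (H1).* By (16) and $B(z,r)\subset C$, we have $\langle a(y),y-z\rangle\ge r\sqrt A$ whenever $t(y)>0$. By (14), $Y_{\ge1}\subset B(u_1,r/2)$. Every mixture on $Y_{\ge1}$ therefore satisfies $\langle e,u_1-z\rangle\ge r\sqrt A/2$. Hence $\|e\|^2\ge A\gamma^2/4$ and $Q\ge\delta$.

*Verification of (H2).* Put $k:=\ell:=\lceil8/\sqrt s\rceil$ and $b:=(1-s)(1-3/\ell)$. Then $k+\ell\le100\sqrt\kappa/\gamma\le K_j$, and $(1-s)\beta_n\ge b$ for $n>k$. Since $s\le1/32$,
$$(1-\sqrt b)^2+\frac{\pi^2}{\ell^2}\le\Bigl(s+\frac3\ell\Bigr)^2+\frac{\pi^2}{\ell^2}\le2s^2+\frac{28}{\ell^2}\le s.$$
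Thus Lemma 3.1 gives (H2).

*Verification of (H3).* By (14) and (15), every $y\in Y_{\ge j+p}$ satisfies
$$\|y-u_{j+p}\|\le8\kappa\Bigl(\frac\gamma{70}\Bigr)^p\|G(u_j)\|\le\frac{\gamma^2}{32}\|G(u_j)\|=\frac c{2\sqrt A}\|G(u_j)\|.$$

Since $4A/\delta=32/\gamma^2$, Lemma 3.2 gives the stated bound. If $K_j\to\infty$, discard the finitely many short sweeps; these also keep the iterates in $B(z,R)$. □

## 4 Examples and Conclusion

**Example 4.1 (Balls)** As in the experiment of [16], consider four unit balls in $\mathbb R^N$, $N\ge2$, with a common interior point. Suppose that their centers $c_i$ are distinct and at mutual distances at most $\sqrt2$. Let $T$ be the average of the four projections.

At a common point of two spheres, the unit normals satisfy $\langle\nu_i,\nu_j\rangle=1-\|c_i-c_j\|^2/2\ge0$. Hence $\sigma=1/4$. The pairwise intersections of the spheres have dimension at most $N-2$ and cannot cover $\partial C$, so condition (b) of Theorem 3.2 holds.

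For $\beta\le1/4$, some orbits therefore never reach $C$. For $1/4<\beta<1/2$, Theorem 3.1 gives termination from every initial point when $K$ is large and $\mu$ is small. For instance, $\beta=0.4$ allows $K=11$.

**Example 4.2 (An exceptional orbit)** The word "almost" cannot be removed from Theorem 3.3(iii). Let $C$ be the unit disc, $T=P_C$, and $\beta=1/4$. Then $W=\sigma=1$, so Assumption 3.1 holds.

Outside $C$, the mapping $G$ agrees with $\tilde G(x):=x-x/\|x\|$. The corresponding iteration map $\tilde\Phi$ is analytic near its fixed point $((1,0),0)$. Its derivative there has eigenvalues $1$, $\beta$, and two nonreal numbers of modulus $1/2$.

We use Poincaré's parametrization theorem (see [4]). It concerns an analytic map with an invertible derivative at a fixed point, and an eigenvalue $\beta\in(0,1)$ such that no $\beta^k$ with $k\ge2$ is an eigenvalue. It provides an analytic curve through the fixed point, with a prescribed $\beta$-eigenvector as tangent, on which the map acts as $t\mapsto\beta t$.

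Here the position component of this curve has the form $X(t)=(1+ct^2+O(t^3),\ t+O(t^2))$ and satisfies
$$X(\beta t)-(1+\beta)X(t)+\beta X(t/\beta)+\tilde G(X(t))=0.$$
Comparing the coefficients of $t^2$ in the first coordinate gives $\frac{45}{16}c+c+\frac12=0$. Hence
$$\|X(t)\|=1+\tfrac{45}{122}t^2+O(t^3).$$
For small $t>0$, the points $x_n:=X(\beta^nt)$ all lie outside $C$. They therefore form an orbit of (3) with $\mu=0$ and a suitable $v_0$, and this orbit never becomes feasible.

**Example 4.3 (Dependence on $R/r$)** On $\mathbb R^N$, let
$$F(x):=\frac29\Bigl[(x^{(1)}+1)_+^2+\sum_{i=2}^N\bigl(x^{(i)}-\tfrac12x^{(i-1)}\bigr)_+^2\Bigr].$$
The matrix of these $N$ constraints has norm at most $3/2$, and its inverse has norm at most $2$. Thus Theorem 3.4 applies with $\psi=0$, $\kappa=18$, $z=(-4,\dots,-4)$, $r=1$, $u_0=0$, and $R=4\sqrt N$.

Every minimizer has $N$ nonzero coordinates. After $k$ gradient evaluations, however, the iterates are supported on the first $k$ coordinates. At least $R^2/(16r^2)$ evaluations are therefore necessary. For fixed $\kappa$, Theorem 3.4 with the shortest admissible sweeps uses $O(R^3/r^3)$ evaluations. We have not determined the exact exponent.

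In summary, the direction introduced in [16] can solve a bounded, strictly feasible problem exactly. For the simultaneous projection mapping in the stability range, the inequality $\sqrt\beta+\sqrt\sigma>1$ guarantees this with suitable restarts and small anchor weights. The inequality is also necessary for half-spaces in general position and for the balls of Example 4.1.

These results do not cover the particular run reported in [16], in which $\beta_n$ tends to zero. For the composite mapping used there, we have proved termination with the extrapolated step of Theorem 3.4. The corresponding statement for the step (3) remains open.
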